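# Collision-Free Schedule Recovery from Acknowledgments: Slack Laws for One-Way and Reciprocal Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, up to logarithmic factors, how long a network needs to recover a collision-free periodic schedule from arbitrary local states. The $n$ saturated nodes share slot boundaries but no clock, and observe only their own reliable acknowledgments. Interference follows an unknown directed graph in which each node has at most $\Delta$ neighbors. The period is $\Gamma=\Delta+1+s$ slots, where $s\ge0$ is the slack. When one-way interference is unrestricted, every protocol needs $\Omega(\Gamma^2/((s+1)\log\Gamma))$ slots in the worst case, even with identifiers and unbounded memory. A reservation rule with uniform backoff matches this bound up to logarithmic factors in $n$ and $\Gamma$. When interference is reciprocal, a second protocol recovers in $O(\Gamma\log\Gamma\,\log(n\Gamma))$ slots with high probability on every graph, including at zero slack. The same bound holds if the number of one-way arcs at each node is at most a small constant times $s+1$. Thus the quadratic slack law of reservation-based slotted ALOHA is a fundamental limit under one-way interference and is avoidable under reciprocal interference. The constants of the second protocol are very large, so its guarantee is an asymptotic one.

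## I. Introduction

Learning medium access control (MAC) protocols turn the outcomes of past transmissions into a periodic schedule without a coordinator [1]–[4]. An outage or a topology change can destroy that schedule and leave the nodes in unrelated states. We call the time needed to rebuild it from arbitrary states the *schedule recovery time*. We ask how small this time can be when nodes never listen to the channel, and how it depends on the number of spare slots.

The question comes from Dester's analysis of role-protected threshold slotted ALOHA (RP-TSA) [1]. There, $n$ nodes share one collision domain, and a node permanently reserves the slot position of its first success. With $s=O(n)$ spare positions, mean acquisition takes $n^2/(s+1)$ slots up to a logarithmic factor. That analysis treats one access rule and excludes hidden terminals. For arbitrary initial reservations, it shows that a finite collision limit gives a finite mean. It leaves open whether the slack law belongs to the rule or to acknowledgment (ACK) feedback itself.

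For recovery, the answer depends on the direction of interference. A node that sees only failures faces two possibilities. Its neighbors may have reserved almost every slot, in which case it should search faster. They may instead be searching too, in which case it should slow down. Under reciprocal interference, the owner of a reservation notices the collision and can stay silent once, which lets the searcher distinguish the two cases. A hidden terminal whose interference is one-way notices nothing.

On reciprocal graphs, scheduling is vertex coloring with conflict feedback. Motskin et al. [5] use permanent choices, and Checco and Leith [6] add common reset times to handle topology changes. With $\Delta+1$ colors, their bounds are $O(\Delta\log n)$ rounds, or $O(\Delta^2\log n)$ slots. For one-way sensing, Checco and Leith [7] prove convergence for any feasible palette under connectivity conditions, with a bound exponential in $n^4$. Near-linear bounds are available with more information. The beeping protocols of [8], [9] listen to the channel, and [10] obtains $O(n\log n)$ slots in one collision domain by matching the access probability to the current number of contenders.

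Our contributions are:

- A converse for all ACK-only protocols without a common clock. On directed graphs, worst-case recovery takes $\Omega(\Gamma^2/((s+1)\log\Gamma))$ slots.
- A matching upper bound, up to logarithmic factors, on every directed graph with $\Delta<\Gamma$. It needs no connectivity condition and uses only a role flag, a countdown, and a failure counter.
- Recovery in $O(\Gamma\log\Gamma\,\log(n\Gamma))$ slots on every reciprocal graph with $\Delta<\Gamma$, and whenever one-way arcs are sufficiently few relative to the slack. If $m$ nodes join such a network after it has settled, the expected number of released reservations is $O(m)$.

Both protocols are anonymous and are configured with $\Gamma$ alone. Several ingredients are borrowed. Deterministic backoff after success and persistence after collisions come from [1], [3], [4]. Doubling and halving an access probability follows [11], [12]. Jamming a channel by staggering the nodes in time is a known lower-bound technique [13], and the genealogy in Appendix B resembles the witness trees of [14]. The main new tool is a bound of interference by free slot positions. Together with a slowly increasing release probability, it prevents one repair from starting a cascade of others.

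## II. Network Model and Protocols

### A. Directed collision channel

Time consists of slots $t=0,1,\ldots$, and all $n$ nodes are saturated. An arc $u\to v$ makes $u$ an *interferer* of $v$. A transmission by $v$ is acknowledged exactly when no interferer of $v$ transmits in that slot. A silent node observes nothing.

Two nodes are *neighbors* if an arc joins them in either direction. Each node has at most $\Delta$ neighbors, where $1\le\Delta\le n-1$, and the period is

$$\Gamma=\Delta+1+s,\qquad s\ge0. \tag{1}$$

An arc is *one-way* if its reverse is absent. Let $h$ be the largest number of one-way arcs at a node, counting both directions. The graph is *reciprocal* if $h=0$. The complete reciprocal graph is the model of [1], with the same slack $s$.

The *phase* of slot $t$ is $t\bmod\Gamma$, and a *frame* is any $\Gamma$ consecutive slots. Phase labels serve only the analysis. Logarithms are natural unless a base is shown.

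### B. Protocols and recovery time

A *protocol* assigns to each node a randomized automaton with countably many states and private randomness. In each slot, the automaton decides whether to transmit and updates its state from the outcome. Its rule may depend on $n$, $\Delta$, $\Gamma$, and the node's identity, but not on the graph or the slot index. Any local clock is part of the state.

Let $\tau$ be the first time from which every node transmits exactly once in every frame and every transmission succeeds. A protocol *recovers within $T$ slots* on a class of graphs if $\mathbb P\{\tau\le T\}\ge1/2$ for every graph in the class and all initial states. Table I compares the requirements of the protocols discussed here.

**Table I. Requirements and time bounds at zero slack.**

| Protocol | Interference | Listening | Start or clock | Slots |
|---|---|---|---|---|
| RP-TSA [1] | Complete | No | All nodes contending | $\Theta(n^2)$ |
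| Learning with resets [6] | Reciprocal | No | Common reset times | $O(\Gamma^2\log n)$ |
| Learning [7] | Directed, strongly connected | No | Common rounds | Exponential bound |
| Beeping [9] | Reciprocal | Yes | Simultaneous start | $O(\Gamma\log n)$ |
| Uniform backoff | Directed | No | Arbitrary states | $O(\Gamma^2\log\Gamma\log n)$ |
| Adaptive probing | Reciprocal | No | Arbitrary states | $O(\Gamma\log\Gamma\log n)$ |

### C. Finite persistence with uniform backoff

The *uniform-backoff* (UB) protocol changes only the contention rule of the finite-persistence variant in [1]. Its collision limit is $\kappa=2\lceil3\log(2\Gamma)\rceil+1$.

An ACK makes a node *scheduled* and clears its failure counter. A scheduled node transmits again after $\Gamma$ slots, until its $\kappa$th consecutive failure releases the reservation and makes it *contending*. After a release or a failed contending attempt, the node makes a *draw*: it selects the delay to its next attempt uniformly from $\{\Gamma,\ldots,2\Gamma-1\}$.

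Initial roles and failure counters are arbitrary, and initial countdowns have any value below $2\Gamma$. Consecutive transmissions of a node are always at least $\Gamma$ slots apart.

### D. Adaptive probing with yielding reservations

The *adaptive-probing* (AP) protocol uses $c=2^{-22}$, a large integer $b$, and a small $\eta\le1/40$. These are absolute constants, fixed in Appendix C. Each node divides time into *epochs* of $P=b\Gamma$ slots. Epoch offsets are arbitrary and are unaffected by role changes.

Put $p_0=c/\Gamma$, and let $L$ be the largest integer with $2^Lp_0\le1/2$. Define the *release hazards*

$$\sigma(0)=0,\qquad \sigma(k)=(1+\eta)^{k-K},\quad 1\le k\le K, \tag{2}$$

where $K$ is the least integer for which $\sigma_*:=\sigma(1)\le\eta^2/\Gamma^2$. Both $L$ and $K$ are $O(\log\Gamma)$, and $K\ge8$.

A **contending** node has a rate $p\in\{p_0,2p_0,\ldots,2^Lp_0\}$ and follows three rules.

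1. In each slot it starts a *probe* with probability $p$. A probe is a transmission in that slot and a repeat $\Gamma$ slots later. If a start coincides with a repeat, one transmission serves both.
2. If both transmissions of a probe are acknowledged, the node *acquires* that phase. It becomes scheduled with counter $k=0$ and cancels its pending repeats.
3. At the end of an epoch it cancels its pending repeats. It *passes* the epoch if it received at least $pP/10$ ACKs in it. It doubles $p$ after a pass and halves $p$ otherwise, staying within the allowed range.

A **scheduled** node *owns* one phase and follows three further rules.

4. It transmits in every occurrence of its phase, except that it skips the occurrence immediately after a failed transmission. A failure also sets $k\leftarrow\max\{k,1\}$.
5. At the end of an epoch it releases the reservation with probability $\sigma(k)$. If it keeps the reservation, it increments $k$ when a scheduled transmission failed during the epoch and sets $k=0$ otherwise.
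6. After a release it is contending with rate $p_0$, but *rests* for one epoch, starting no probes.

All local variables may have arbitrary initial values. A contending node stores $O(\Gamma)$ bits, and a scheduled node stores $O(\log\Gamma)$ bits.

## III. Finite-Network Invariants

### A. The effect of one backoff

**Lemma 1 (Failures and displacements).** *Under UB, condition on the history up to a draw by $v$, excluding the value drawn. Let $I$ indicate that the resulting attempt fails. Let $O$ count the nodes $w$ with $v\to w$ that transmit in the slot of this attempt. Then*

$$\mathbb E[I+(1-I)O]\le\Delta/\Gamma,\qquad \mathbb EO\le\Delta/\Gamma. \tag{3}$$

*Proof.* Fix the randomness of all other nodes, and consider the execution in which $v$ remains silent after the draw. Whichever slot $v$ actually selects, the other nodes transmit as in this execution up to and including that slot. Each neighbor transmits in at most one of the $\Gamma$ candidate slots. The mean number of neighbors transmitting in the selected slot is therefore at most $\Delta/\Gamma$. Both $I+(1-I)O$ and $O$ are bounded by that number. ∎

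### B. Conflicts under adaptive probing

A *conflict* is an arc $u\to w$ whose endpoints own the same phase.

**Proposition 2 (Origin and duration of conflicts).** *Under AP, a conflict lasts at most $(K+1)P$ slots. A conflict $u\to w$ can arise in a slot $t\ge\Gamma$ only if the arc is one-way and $u$ started a probe in slot $t-\Gamma$, when $w$ already owned that phase.*

*Proof.* An owner is never silent in two consecutive occurrences of its phase, and it transmits again after a success. During a conflict, $w$ therefore fails at least once in any three consecutive occurrences. Its counter increases in every complete epoch, and $\sigma(K)=1$ gives the duration bound.

Suppose that a node acquires a phase in slot $t\ge\Gamma$. Its interferers were silent in slots $t-\Gamma$ and $t$. None of them acquired the phase in those slots, and none owned it throughout both. Thus none owns it after slot $t$.

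A new conflict $u\to w$ must consequently come from an acquisition by $u$, with $w$ not an interferer of $u$. Since $u$ transmitted in both slots, $w$ acquired in neither, so it owned the phase before slot $t-\Gamma$. ∎

When $u$ starts a probe in the phase owned by $w$ and $u\to w$ is one-way, we say that a *threat to $w$* begins. The threat is *live* while the probe is pending and then for the duration of any resulting conflict. It ends if $w$ releases. Put $D=(K+2)P$. By Proposition 2, a threat lives at most $D$ slots, and from time $D$ onward every conflict belongs to a live threat. Reciprocal graphs have no threats.

### C. Interference is bounded by free phases

Let $p_v$ be the rate of $v$, with $p_v=0$ for a scheduled node. Let $\sigma_v$ be its hazard, with $\sigma_v=0$ for a contending node. Let $Z_v$ count the phases owned by no interferer of $v$. Define

$$d_v=\sum_{u\to v}p_u,\qquad F_v=Z_v+\sum_{u\to v}\sigma_u,\qquad x_v=p_vF_v,\qquad X=\sum_vx_v. \tag{4}$$

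The *load* $d_v$ measures contention at $v$. The quantity $F_v$ counts phases that are free or may soon be released, and the *intensity* $x_v$ measures how often $v$ probes them. Set $z_v=1$ for contending nodes and $z_v=\sigma_v$ for scheduled nodes.

**Lemma 3 (Load bound).** *In every configuration,*

$$s+1\le F_v\le2\Gamma,\qquad \sum_vz_vd_v\le X. \tag{5}$$

*Proof.* If $u$ has $j$ scheduled interferers, then $Z_u\ge\Gamma-j=s+1+(\Delta-j)$. It has at most $\Delta-j$ other neighbors, each with weight $z_w\le1$. Hence $F_u\ge s+1+\sum_{w:u\to w}z_w$. Multiplying by $p_u$ and summing over $u$ gives the second claim. The bound $F_v\le2\Gamma$ is immediate. ∎

## IV. Slack-Dependent Recovery Laws

### A. One-way interference: the quadratic law

Throughout, graph classes have the parameters $n,\Delta,\Gamma$ of Section II-A, and $C$ denotes an absolute constant.

**Theorem 4 (Converse).** *A protocol that recovers within $T$ slots on all reciprocal graphs has $T\ge\Gamma$. A protocol that recovers within $T$ slots on all directed graphs has*

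$$T\ge\frac{\Gamma^2}{17(s+1)\log(2\Gamma)}. \tag{6}$$

Appendix A compares two networks. In the first, a node must locate one of $s+1$ free phases among reservations whose owners cannot detect it. This forces a minimum attempt rate after any run of failures. In the second, $\Delta+1$ mutually interfering nodes attempt at that rate with staggered timing, and none succeeds.

The proof uses only states reached by runs in which all transmissions succeed or all fail. Staggered starts, outages, and topology changes produce such states without any corruption of memory.

**Theorem 5 (Recovery on every directed graph).** *For every graph, all initial states, and $0<\delta<1$, UB satisfies, with probability at least $1-\delta$,*

$$\tau\le C\,\frac{\Gamma^2}{s+1}\,\log\Gamma\,\log\frac{n\Gamma}{\delta}. \tag{7}$$

A successful attempt may displace several hidden neighbors, so the number of contenders can increase. Lemma 1 shows, however, that failures and displacements share a budget of $\Delta$ slots out of $\Gamma$. Appendix B deduces that each draw causes at most $1-(s+1)/(2\Gamma)$ further draws on average. Theorems 4 and 5 identify $\Gamma^2/(s+1)$ as the optimal recovery scale, up to logarithmic factors, at every slack.

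### B. Reciprocal interference: near-linear recovery

**Theorem 6 (Recovery with few one-way arcs).** *There are absolute constants $b$, $\eta$, and $\theta>0$ with the following property. For every graph with $h\le\theta(s+1)$, all initial states, and $0<\delta<1$, AP satisfies, with probability at least $1-\delta$,*

$$\tau\le C\,\Gamma\,\log\Gamma\,\log\frac{n\Gamma}{\delta}. \tag{8}$$

*In particular, (8) holds on every reciprocal graph at zero slack.*

By Theorem 4, this is optimal up to logarithmic factors. At zero slack and with $n$ polynomial in $\Delta$, the optimal recovery time is therefore $\Delta^{1+o(1)}$ on reciprocal graphs and $\Delta^{2+o(1)}$ on directed graphs.

The proof in Appendix C combines three effects. First, owners yield after collisions, so a lightly loaded contender receives ACKs and raises its rate even when almost every phase is reserved. Second, a contender with high intensity either acquires a phase or slows down. By Lemma 3, the load it imposes on others can then be charged to acquisitions. Third, hazards grow slowly, so reservations under sustained interference are released gradually. The first releases free phases for the interfering contenders before the remaining reservations are endangered.

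### C. Population changes

Call an AP network *settled* if all nodes are scheduled with zero counters, there are no conflicts, and no failure is recorded.

**Corollary 7 (Local repair).** *Suppose that $m\ge1$ nodes join a settled network as contenders with rate $p_0$ and no pending probes. If the enlarged graph satisfies the hypotheses of Theorem 6, then (8) holds with $m$ in place of $n$. The expected number of nodes that ever release a reservation is at most $Cm$.*

Neither bound depends on the size of the network. Departures leave a settled network settled.

## V. Conclusion

Without listening or a common clock, the direction of interference determines the value of spare slots. Under unrestricted one-way interference, worst-case recovery takes $\Gamma^2/(s+1)$ slots up to logarithmic factors, and a simple reservation rule attains this scale. Under reciprocal interference, polylogarithmically many frames suffice with no spare slots at all. A slack proportional to the number of one-way arcs per node preserves that speed.

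The constants proved for AP are far too large to serve as design values, and we make no claim about its performance at practical sizes. The optimal time for $\theta(s+1)<h<\Delta$, the exact logarithmic factors, and unreliable ACKs remain open.

## Appendix A: Proof of Theorem 4

Nodes not mentioned in a construction are isolated. A guarantee for all initial states also holds for random initial states.

*Periodic states.* Fix a node, a phase $\varphi\in\{0,\ldots,\Gamma-1\}$, and $\epsilon>0$. In the graph without arcs, the node eventually transmits exactly once per frame with probability at least $1/2$ from every state. By the Markov property and Lévy's zero–one law, it does so almost surely.

Choose $t$ such that this behavior holds from time $t$ with probability at least $1-\epsilon$. Let $r$ be the first transmission slot at or after $t$, capped at $t+\Gamma$. Take the state at the beginning of slot $r+\Gamma-\varphi$, which is a stopping time. Started from this random state and always acknowledged, the node transmits exactly in phase $\varphi$ with probability at least $1-\epsilon$.

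Join two nodes in both directions and give both such states with $\varphi=\Gamma-1$. They collide in slot $\Gamma-1$ with probability at least $1-2\epsilon$. Hence $T\ge\Gamma$. Put $H=2T$. On $\{\tau\le T\}$, every node receives an ACK in the first $H$ slots.

*A minimum attempt rate.* The *failure run* of a node is its execution when none of its transmissions is acknowledged. Fix a node $v$ and a state $y$. Let $a_v(y)$ be the expected number of transmissions in the first $H$ slots of the failure run from $y$.

Give $v$ exactly $\Delta$ interferers and add no other arcs. Choose a uniformly random set of $s+1$ free phases, and start the interferers in periodic states for the other $\Delta$ phases. They are always acknowledged, so all of them keep these phases except with probability at most $\Delta\epsilon$. Until its first ACK, $v$ follows its failure run, which is independent of the free set. Thus $1/2\le\Delta\epsilon+a_v(y)(s+1)/\Gamma$. Letting $\epsilon\downarrow0$ gives

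$$a_v(y)\ge\frac{\Gamma}{2(s+1)}\qquad\text{for all }v,y. \tag{9}$$

*A persistent jam.* Take a reciprocal clique of $\Delta+1$ nodes. Independently for each node, simulate a failure run for a uniformly random number of slots in $\{0,\ldots,H-1\}$, and use the result as its initial state. Averaging over this shift and applying (9), the continued failure run transmits in any fixed slot with probability at least

$$q=\frac{\Gamma}{2(s+1)H}.$$

These runs are independent. The actual execution follows them until the first slot in which exactly one of them transmits. In a fixed slot, at most one transmits with probability at most

$$(1-q)^\Delta(1+\Delta q)\le2e^{-\Delta q/2}.$$

Hence $1/2\le2He^{-\Delta q/2}$, which rearranges to $H\log(4H)\ge\Delta\Gamma/(4(s+1))$. If $H\le\Gamma^2$, then $\log(4H)\le2\log(2\Gamma)$, so

$$H\ge\frac{\Delta\Gamma}{8(s+1)\log(2\Gamma)}. \tag{10}$$

If $H>\Gamma^2$, then (10) is immediate. Finally,

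$$\frac{\Gamma^2}{s+1}=\Gamma+\frac{\Delta\Gamma}{s+1}\le T+16T\log(2\Gamma)\le17T\log(2\Gamma).\qquad∎$$

## Appendix B: Proof of Theorem 5

Call the draws made before time $(\kappa+2)\Gamma$ *roots*. There are at most $n(\kappa+2)$ of them. We assign a parent to every later draw, breaking ties by a fixed rule.

A later release by $w$ follows failures in slots $r,r+\Gamma,\ldots,r+(\kappa-1)\Gamma$, where $r\ge3\Gamma$, and an ACK in slot $r-\Gamma$. There are three types of later draws.

1. The draw follows a failed contending attempt. Its parent is the draw that scheduled the attempt.
2. The draw follows a release by $w$, and an interferer of $w$ made a successful contending attempt in one of the $\kappa$ failure slots. Its parent is the draw that scheduled that attempt.
3. The draw follows any other release by $w$. Its parent is the draw that scheduled a contending attempt by an interferer of $w$ in slot $r$.

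For type 3, each of the $\kappa$ failure slots contains a contending attempt by an interferer. Indeed, no interferer transmitted in slot $r-\Gamma$. A scheduled attempt is preceded, $\Gamma$ slots earlier, by a scheduled attempt or a successful contending attempt. By induction, no interferer makes a scheduled attempt in any of the failure slots.

Condition on the history up to a draw, excluding its value. In the notation of Lemma 1, the draw has at most $I+(1-I)O$ children of types 1 and 2.

To bound type 3, represent each draw by the phase it selects. These phases are independent and uniform. A contending attempt in slot $r'$ comes from a draw in $(r'-2\Gamma,r'-\Gamma]$, and each node draws at most once in this interval. Given the history through slot $r'-2\Gamma$, no interferer of $w$ makes such an attempt with probability at least $(1-1/\Gamma)^\Delta\ge1/e$.

Apply this successively to $r'=r+2\Gamma,r+4\Gamma,\ldots,r+(\kappa-1)\Gamma$. The expected number of children of type 3 is at most

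$$(1-1/e)^{(\kappa-1)/2}\,\mathbb EO\le\frac1{2\Gamma}.$$

Each draw therefore has conditional mean offspring at most

$$\frac\Delta\Gamma+\frac1{2\Gamma}\le\mu:=1-\frac{s+1}{2\Gamma}.$$

The generation of a draw is determined by the history preceding it. Generation $g$ thus has expected size at most $n(\kappa+2)\mu^g$.

A child occurs within $(\kappa+1)\Gamma$ slots of its parent. If generation $g\ge1$ is empty, there are no draws from time $g(\kappa+2)\Gamma$ onward. Within $2\Gamma$ further slots, all nodes are permanently scheduled. No neighbors share a phase, since that would force a release. Consequently,

$$\mathbb P\{\tau>(g+1)(\kappa+2)\Gamma\}\le n(\kappa+2)\,e^{-g(s+1)/(2\Gamma)},$$

which gives (7). ∎

## Appendix C: Proofs of Theorem 6 and Corollary 7

We construct a potential whose expectation contracts by a factor $1-\Omega(1/\log\Gamma)$ every ten epochs. Assume $\theta\le1/8$, and put $\varepsilon=\Gamma\sigma_*\le\eta^2/\Gamma$.

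### A. Blocks and basic bounds

Condition on the history up to a time at least $D$. The next $10P$ slots, renumbered from zero, form a *block*. Unprimed quantities refer to its beginning and primed quantities to its end. Every node has ten epoch ends in the block. We call the nine epochs between them its *inner epochs*. Table II lists the remaining notation.

**Table II. Quantities in the drift argument.**

| Symbol | Meaning |
|---|---|
| $N$ | Number of contending nodes |
| $\Lambda$ | Sum over contending nodes of $\ell_v=L-\log_2(p_v/p_0)$ |
| $\Psi$ | $\sum_vx_v\,(1+2^{16}\mathbf 1\{d_v>2^{16}\})$ |
| $S$ | Total hazard $\sum_v\sigma_v$ |
| $S_B$ | Total hazard of nodes under a live threat |
| $B$ | Sum over live threats of $2-\text{age}/D$ |
| $\mathcal C_v$ | Event that $v$ contends throughout the block |
| $A$ | Number of initially contending nodes that acquire in the block |
| $R$ | Number of nodes that release in the block |

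We have $X\le\Psi$ and $N'\le N-A+R$. The number of live threats lies between $B/2$ and $B$. Because of the rest in rule 6, a node cannot own two different phases within $P$ consecutive slots.

Generate the block from independent uniform variables on $[0,1]$. A contending node $u$ that is not resting starts a probe in slot $t$ if $U_{u,t}$ is below its rate. A scheduled node releases at its $j$th epoch end if $V_{u,j}$ is below its hazard. For times $t\le t'$ in the block, the rules give

$$\begin{aligned}p_u(t')&\le2^{10}\max\{p_u(t),p_0\},\\ \sigma_u(t')&\le(1+20\eta)\max\{\sigma_u(t),\sigma_*\}\le2(\sigma_u(t)+\sigma_*).\end{aligned} \tag{11}$$

Call slot $t$ *clear for $v$* if $U_{u,t}\ge\min\{1/2,\,2^{10}(p_u+p_0)\}$ for every $u\to v$. These events are independent across slots, and

$$\mathbb P\{t\text{ is clear for }v\}\ge\max\bigl\{1-2^{10}(d_v+c),\ e^{-2^{11}(d_v+c)}\bigr\}. \tag{12}$$

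If $t$ is clear, no interferer of $v$ starts a probe in slot $t$. Hence none repeats a probe or acquires a phase in slot $t+\Gamma$.

Put $\bar\sigma_u=2(\sigma_u+\sigma_*)$ and

$$z_u^*=\bar\sigma_u+\mathbf 1\{\min\nolimits_jV_{u,j}<\bar\sigma_u\},\qquad F_v^*=Z_v+\sum_{u\to v}z_u^*.$$

An initially owned phase can become free only through a release. Also, $\mathbb Ez_u^*\le22(\sigma_u+\sigma_*)$, and independence gives $\operatorname{Var}F_v^*\le\mathbb EF_v^*$. Since $Z_v\ge1$,

$$F_v'\le F_v^*,\qquad \mathbb EF_v^*\le22F_v,\qquad \mathbb E(F_v^*)^2\le(23F_v)^2. \tag{13}$$

### B. Releases, hazards, and threats

**Lemma 8.** *Fix $d_1>0$ and put $\rho=\exp(-10b\cdot2^{11}(d_1+c))$. If $\eta\le\rho/200$, then*

$$\mathbb ER\le40\bigl(S+\varepsilon(N+B)\bigr), \tag{14}$$

$$\mathbb ES'\le(1-\rho/2)S+\rho S_B+\rho X/d_1+4\varepsilon(N+B), \tag{15}$$

$$\mathbb EB'\le(1-2/K)B-S_B/2+2^{15}b\theta(X+\mathbb ER). \tag{16}$$

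*Proof.* Call a node *touched* if it is initially under a live threat or has an interferer that contends during the block. By Proposition 2, only touched nodes fail while scheduled. At most $\Gamma(N+R+B)$ nodes are touched.

By (11), a node with $\sigma_w>0$ releases with probability at most $20\sigma_w$. Any other node has hazard zero until a scheduled transmission fails, and at most $2\sigma_*$ afterward. Hence

$$\mathbb ER\le20S+20\varepsilon(N+B+\mathbb ER).$$

Since $20\varepsilon\le1/2$, this proves (14).

Suppose that $\sigma_w>0$, that $d_w\le d_1$, and that $w$ is not initially under a live threat. With probability at least $\rho$, all $10b$ slots of its phase are clear for $w$. On this event, its reservation is never in conflict with an interferer and suffers no failure after the first frame. It is therefore released or has its counter reset, so $\sigma_w'\le2\sigma_*\mathbf 1\{w\text{ is touched}\}$.

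The same bound holds for all nodes with $\sigma_w=0$. In every other case, $\sigma_w'\le(1+20\eta)\sigma_w$. By (5), the nodes with $d_w>d_1$ carry total hazard at most $X/d_1$. Thus

$$\mathbb ES'\le(1+20\eta)S-\rho\,(S-S_B-X/d_1)+2\varepsilon(N+B+\mathbb ER).$$

Substituting (14) and using $20\eta+80\varepsilon\le\rho/2$ gives (15).

During the block, a live threat to $w$ loses weight at least $10P/D=10/(K+2)$. With probability at least $\sigma_w$, the node releases at its first epoch end, and the threat loses weight at least one. Its expected loss is at least the average of these two bounds. The total expected loss is therefore at least $S_B/2+2B/K$, because $K\ge8$.

For a fixed $u$, count the pairs $(w,t)$ such that $u\to w$ is one-way and $w$ owns the phase of slot $t$ just before that slot. The block has at most $10bh$ such pairs. Each starts a threat with conditional probability at most the current rate of $u$. This rate is at most $2^{10}p_u$ if $u$ initially contends. Otherwise it is at most $2^{10}p_0$, and is zero unless $u$ releases. By (5), $hp_u\le\theta x_u$, and also $hp_0\le\theta$. Each new threat has weight at most two, which proves (16). ∎

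### C. Rates increase under light load

**Lemma 9.** *If $b\ge2^{38}$, then*

$$\mathbb E\Lambda'\le\Lambda-N+2^{27}X+L\,\mathbb ER. \tag{17}$$

*Proof.* Call a contending node *calm* if $d_v\le c$ and $\ell_v\ge10$. If $\ell_v<10$, then $x_v\ge p_v\ge2^{-12}$. By (5), at most $X/c+2^{12}X\le2^{23}X$ contending nodes are not calm.

Fix a calm node $v$. Condition on the history up to an inner epoch, and suppose that $v$ has not yet acquired. Let $p$ be its rate. Consider the $M=(b-2)\Gamma$ slots outside the first and last frames of this epoch.

Call such a slot *responsive* if, just before it, its phase is owned either by no interferer of $v$ or by exactly one interferer $u$, for which also $v\to u$. In each frame, at most $\Delta/2+h\le5\Gamma/8$ slots are not responsive.

Responsiveness is determined before the slot. The sum of $\mathbf 1\{U_{v,t}<p\}-p$ over responsive slots is thus a martingale with variance at most $pM$. By Chebyshev's inequality, at least $5pM/16$ responsive slots have $U_{v,t}<p$, except with probability at most $256/(c(b-2))\le1/100$.

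By (12), a slot fails to be clear with probability at most $2^{-11}$. Count the slots with $U_{v,t}<p$ for which one of $t-\Gamma$, $t$, $t+\Gamma$ is not clear. By Markov's inequality, this count exceeds $pM/16$ with probability at most $48\cdot2^{-11}$.

Except with probability $1/27$, there are therefore at least $pM/4$ responsive slots with $U_{v,t}<p$ and all three slots clear. Suppose that $v$ does not acquire in the epoch. For each such $t$, only the single owner can interfere in slot $t$ or $t+\Gamma$. If it transmits in slot $t$, it fails and is silent in slot $t+\Gamma$. Each of these probes thus receives an ACK. An ACK serves at most two probes, so $v$ receives at least $pM/8\ge pP/10$ ACKs and passes.

With probability at least $2/3$, a calm node acquires or passes all nine inner epochs. Then $\ell_v'\mathbf 1_{\mathcal C_v}\le\ell_v-8$. For every contending node, $\ell_v'\mathbf 1_{\mathcal C_v}\le\ell_v+10$ always holds. Hence $\mathbb E[\ell_v';\mathcal C_v]\le\ell_v-1$ for calm nodes. Released nodes contribute at most $L$ each, and summation gives (17). ∎

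### D. Intensity leads to acquisition

Pending probes of neighbors can take free phases before $v$ reaches them. The next lemma therefore bounds the supply $F_v'$ that remains if $v$ is still contending.

**Lemma 10.** *Fix a sufficiently large $b$, and let $\eta\le2^{-18}$. There is a constant $C_0$, depending only on $b$, such that every contending node with $d_v\le2^{16}$ satisfies*

$$p_v\,\mathbb E[F_v';\mathcal C_v]\le2^{-28}x_v+C_0\,\mathbb P(\mathcal C_v^{\mathrm c}). \tag{18}$$

*Proof.* By (12), each slot is clear for $v$ with probability at least $q=\exp(-2^{28})$. For each phase $\varphi$, let $t_\varphi$ be its first clear slot among the first $P$ slots. If there is none, call $\varphi$ *dark* and let $t_\varphi$ be its last slot among them.

Let $O_\varphi$ be the set of interferers of $v$ that own $\varphi$ just after slot $t_\varphi$. These sets are disjoint by rule 6. Define

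$$\xi_\varphi=\begin{cases}4,&O_\varphi=\emptyset,\\ 1,&O_\varphi=\{u\}\text{ and }u\text{ releases later in the block},\\ \sigma_u',&O_\varphi=\{u\}\text{ and }u\text{ does not},\\ 0,&|O_\varphi|\ge2.\end{cases}$$

We claim that

$$F_v'\le\sum_\varphi\xi_\varphi. \tag{19}$$

Suppose that $j$ of the sets are empty. Their phases contribute at most $j$ to $Z_v'$. A singleton phase and its reservation contribute at most $\xi_\varphi$ to $F_v'$. A phase with $|O_\varphi|\ge2$ and its reservations contribute at most $1+|O_\varphi|\le3(|O_\varphi|-1)$. Since $\sum_\varphi|O_\varphi|\le\Gamma-1$, these last terms total at most $3(j-1)$. All remaining reservations were acquired during the block and have total hazard at most $2\varepsilon\le1$. Adding the contributions proves (19).

*Dark phases.* An initially free phase has $\xi_\varphi\le4$. A phase initially owned by an interferer $u$ has $\xi_\varphi\le4z_u^*$: either $z_u^*\ge1$, or $u$ keeps the phase and $\xi_\varphi\le\bar\sigma_u$. Darkness depends only on the $U$ variables and has probability at most $(1-q)^b$. The variables $z_u^*$ depend only on the $V$ variables. By (13), dark phases contribute at most $88(1-q)^bF_v$ to the mean of the sum in (19).

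*Other phases.* Put $\omega_\varphi=1$ if $O_\varphi=\emptyset$, and $\omega_\varphi=0$ if $|O_\varphi|\ge2$. If $O_\varphi=\{u\}$, let $\omega_\varphi$ be the hazard of $u$ just after $t_\varphi$. Let $r_\varphi$ be the slot of phase $\varphi$ in the first frame of the last inner epoch of $v$, so $r_\varphi>8P$. Let $W_\varphi$ be the event that:

- $|O_\varphi|\le1$, and all slots of phase $\varphi$ after $t_\varphi$ in the block are clear for $v$;
- $U_{v,r_\varphi}<2^{-10}p_v$;
- if $O_\varphi=\{u\}$, the next release variable of $u$ is below $\omega_\varphi$.

On $W_\varphi$, no interferer probes or acquires $\varphi$ after $t_\varphi$. Hazards do not decrease between epoch ends, so the single owner, if any, releases by slot $2P$. If $v$ has not acquired earlier, it starts a probe in slot $r_\varphi$ and has acquired by slot $r_\varphi+\Gamma$. Thus $W_\varphi\subseteq\mathcal C_v^{\mathrm c}$.

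Reveal the random variables slot by slot. On completing slot $t_\varphi$ for a phase that is not dark, let $\mathcal G_\varphi$ be the information revealed so far. Then reveal in advance the variables defining $W_\varphi$. Earlier advance revelations concern other phases and, by disjointness, other owners. The variables defining $W_\varphi$, and all later release variables of its single owner, are therefore independent and uniform given $\mathcal G_\varphi$. With $a=2^{-10}q^{10b}$, and using (11),

$$\mathbb P(W_\varphi\mid\mathcal G_\varphi)\ge ap_v\omega_\varphi,\qquad \mathbb E[\xi_\varphi\mid\mathcal G_\varphi]\le22(\omega_\varphi+\sigma_*).$$

Let $J_\varphi$ indicate that $\varphi$ is not dark and that no earlier event $W_{\varphi'}$ in this order occurred. It is determined before the advance revelation for $\varphi$. On $\mathcal C_v$, it equals one for every phase that is not dark. Moreover, $\sum_\varphi J_\varphi\mathbf 1_{W_\varphi}\le\mathbf 1_{\mathcal C_v^{\mathrm c}}$. Therefore

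$$p_v\,\mathbb E\Bigl[\sum_{\varphi\text{ not dark}}\xi_\varphi;\ \mathcal C_v\Bigr]\le22p_v\,\mathbb E\sum_\varphi J_\varphi\omega_\varphi+22\varepsilon p_v\le\frac{22}{a}\,\mathbb P(\mathcal C_v^{\mathrm c})+22\varepsilon x_v.$$

Choose $b$ so that $88(1-q)^b\le2^{-29}$. Since $22\varepsilon\le2^{-29}$, (18) follows with $C_0=22/a$. ∎

**Lemma 11.** *Under the conditions on $b$ and $\eta$ in Lemma 10, there is a constant $C_1\ge1$, depending only on $b$, such that*

$$\mathbb E\Psi'\le\tfrac34\Psi+C_1(\mathbb EA+\mathbb ER). \tag{20}$$

*Proof.* We first show that every initially contending node satisfies

$$\mathbb E[x_v';\ \mathcal C_v,\ d_v'>2^{16},\ p_v'>p_0]\le x_v/8. \tag{21}$$

Call a slot *loaded* if the current probabilities that interferers of $v$ start probes sum to at least $63$. If $d_v'>2^{16}$, then (11) gives $d_v(t)\ge64-c$ throughout the block. Resting nodes account for at most $c$ of this load, so every slot is loaded.

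Given the past, a transmission by $v$ in a loaded slot succeeds with probability at most $e^{-63}$. In an inner epoch begun at rate $p$, the node makes at most $2pP$ probe transmissions on average. By Markov's inequality, these receive $pP/10$ or more ACKs in loaded slots with probability at most $20e^{-63}$. Hence the event that $\mathcal C_v$ holds, $d_v'>2^{16}$, and $v$ passes some inner epoch has probability at most $180e^{-63}$.

If $\mathcal C_v$ holds and $v$ passes no inner epoch, then $p_v'\le\max\{p_0,2^{-8}p_v\}$. By (13) and the Cauchy–Schwarz inequality, the left side of (21) is at most

$$\bigl(22\cdot2^{-8}+23\cdot2^{10}\sqrt{180e^{-63}}\bigr)x_v\le x_v/8.$$

We now split $\Psi'$ into four parts.

1. A node that releases during the block has $x_v'\le2^{10}p_0\cdot2\Gamma=2^{-11}$. Such nodes contribute at most $33R$.
2. For nodes contending throughout with $p_v'=p_0$ and $d_v'>2^{16}$, separate the extra term $2^{16}x_v'\le2c\,d_v'$. By (5), these terms total at most $2cX'\le\Psi'/6$.
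3. If $d_v>2^{16}$, the remaining contribution of $v$ on $\mathcal C_v$ has mean at most $22\cdot2^{10}x_v+2^{16}x_v/8\le\frac58\,2^{16}x_v$, by (13) and (21).
4. If $d_v\le2^{16}$, this mean is at most $2^{27}p_v\mathbb E[F_v';\mathcal C_v]\le x_v/2+2^{27}C_0\mathbb P(\mathcal C_v^{\mathrm c})$, by Lemma 10.

Summing gives $\frac56\mathbb E\Psi'\le\frac58\Psi+2^{27}C_0\,\mathbb EA+33\,\mathbb ER$, which proves (20). ∎

### E. Contraction

Fix $b$ large enough for Lemmas 9 and 10. Then set

$$\beta=\frac1{C_1},\qquad \alpha=\frac{2^{-27}\beta}{24},\qquad d_1=\frac{24\cdot640}{\beta},\qquad \theta=\frac{\beta}{24\cdot1280\cdot2^{15}b}.$$

This determines $\rho$ in Lemma 8. Put $\gamma=640/\rho$. Finally, choose $\eta\le\min\{\rho/200,2^{-18}\}$ so small that, for all $\Gamma\ge2$,

$$(160+4\gamma)\varepsilon\le\min\Bigl\{\frac{\alpha}{2L},\frac{1280}{K}\Bigr\}. \tag{22}$$

This is possible because $\varepsilon\le\eta^2/\Gamma$, $L\le21+\log_2\Gamma$, and $K\le2+4\eta^{-1}\log(\Gamma/\eta)$. Define

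$$\Phi=N+\frac{\alpha}{L}\Lambda+\beta\Psi+\gamma S+1280B.$$

Add $\mathbb EN'\le N-\mathbb EA+\mathbb ER$ to (15), (16), (17), and (20) with these weights. The terms in $\mathbb EA$ cancel, as do those in $S_B$. The coefficient of $\mathbb ER$ is at most $4$. The three terms in $X$ total at most $\beta X/8\le\beta\Psi/8$. Applying (14) and (22) gives

$$\mathbb E\Phi'\le\Phi-\frac{\alpha N}{2L}-\frac{\beta\Psi}{8}-160S-\frac{1280B}{K}. \tag{23}$$

Since $N+\alpha\Lambda/L\le2N$ and $L,K=O(\log\Gamma)$, there is an absolute constant $\lambda>0$ with

$$\mathbb E\Phi'\le e^{-\lambda/\log\Gamma}\,\Phi.$$

Each arc carries at most one live threat, so $\Phi\le Cn\Gamma$ at time $D$. If $\Phi<\sigma_*$, then $N=S=B=0$. All nodes are then scheduled with zero counters and no conflicts. From time $D$ onward, a recorded failure or pending skip implies a positive counter. The network is therefore settled and remains collision-free and periodic forever.

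Since $\sigma_*\ge\eta^2/(2\Gamma^2)$, Markov's inequality yields

$$\mathbb P\{\tau>D+10Pj\}\le Cn\Gamma^3e^{-\lambda j/\log\Gamma},\qquad j\ge0.$$

As $D=O(\Gamma\log\Gamma)$, this proves Theorem 6. ∎

For Corollary 7, the initial delay $D$ is unnecessary, because there are no initial conflicts or false records. The initial potential is at most $Cm$, so the same argument gives (8) with $m$ in place of $n$. Equations (14), (22), and (23) also give $\mathbb ER\le(\Phi-\mathbb E\Phi')/4$ in every block. Summing over blocks bounds the expected number of releasing nodes by $Cm$. ∎
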